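# A DIRECT PROOF OF THE POSTERIOR UPDATE FOR LÉVY DRIVEN HAZARD RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper we give an elementary proof of the posterior characterisation of Nieto-Barajas and Walker (2004, Theorem 4). The hazard rate is $x(t)=\int_{[0,t]}e^{-a(t-u)}\,\mathrm dL(u)$, where $L$ is an increasing pure jump process with independent increments. It has jump intensity $e^{-\beta(u)v}\,\mathrm dv\,\mathrm d\alpha(u)$, with $\alpha$ continuous, and at most countably many fixed jumps. An observation is either a right censored time, or an exact time together with a latent location. On a set carrying finitely many jumps, the prior density and the likelihood are both products over the jumps, and the posterior is read off by multiplying them. No Laplace functionals or Palm distributions are used, and $L$ may have infinitely many jumps in a bounded interval.

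*Key words and phrases:* Bayes nonparametrics, compound Poisson process, conjugacy, hazard rate, latent variable, Lévy process.

## 1. Introduction

In this paper we derive the posterior distribution for a nonparametric survival model by multiplying a prior density by a likelihood. Hazard rates driven by independent increment processes go back to Dykstra and Laud (1981), and Lo and Weng (1989) studied kernel mixtures of weighted gamma processes. Nieto-Barajas and Walker (2004) combined an exponential kernel with a process having exponentially distributed jumps. Their main result, Theorem 4, shows that this family is closed under updating once a latent location is attached to each exact observation.

The usual proofs of such results are indirect: one computes a posterior Laplace functional and then recognises it. Nieto-Barajas and Walker (2004) do this by confining the latent location to a shrinking interval. The simplest earlier route known to us is that of James (2002, 2005), which combines an exponential change of measure with the Palm formula for a Poisson process.

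Here we work with the jumps themselves. We restrict the process to a set on which it has finitely many, so that the prior has a density with one factor per jump. The likelihood also has one factor per jump. The only step beyond multiplication is a relabelling of the jump at the latent location, and fixed and randomly located jumps are treated in the same formula. The theorem is not new and the tools are classical. Our contribution is a proof of the full statement from these tools alone.

Section 2 describes the model and the earlier arguments, and Section 3 contains the proof. Two examples follow in Section 4, and Section 5 compares the proof with that of James.

As for notation, $\mathrm{Ga}(p,q)$ is the gamma law with density proportional to $v^{p-1}e^{-qv}$, $\mathrm{Po}(\mu)$ is the Poisson law with mean $\mu$, and $\delta_u$ is the unit mass at $u$. We identify an increasing process $L$ with its measure, and write $L\{u\}$ for its jump at $u$ and $L_A$ for its restriction to a set $A$.

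## 2. Background and Model

Let $M=\{\tau_1,\tau_2,\ldots\}\subset[0,\infty)$ be empty, finite or countable, and let
$$L(t)=L_c(t)+\sum_j L\{\tau_j\}\,I(\tau_j\le t),$$
where $L_c$ and the $L\{\tau_j\}$ are mutually independent. The fixed jump $L\{\tau_j\}$ has density $f_j$ on $(0,\infty)$. The process $L_c$ is pure jump, with independent increments and Lévy measure
$$\mathrm dN_\tau(v)=\mathrm dv\int_0^\tau e^{-\beta(u)v}\,\mathrm d\alpha(u), \tag{1}$$
where $\alpha$ is a measure without atoms and $\beta$ is a non-negative Borel function.

We assume only what is needed for $L$ to be finite: for every $\tau$, $\int\min(1,v)\,\mathrm dN_\tau(v)<\infty$ and $\sum_{\tau_j\le\tau}L\{\tau_j\}<\infty$ almost surely. The first condition forces $\beta>0$ outside an $\alpha$-null set, so we take $\beta>0$ everywhere. The measure $\alpha$ will not change, and we call $(\beta,M,f)$ the *parameters* of $L$.

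The one fact we use about $L_c$ is its standard construction (Kingman (1993), Chapters 2 and 8). The pairs (location, size) of its jumps form a Poisson process with intensity $e^{-\beta(u)v}\,\mathrm dv\,\mathrm d\alpha(u)$. That is, the points in disjoint sets are independent, and a set of finite intensity $\mu$ holds a $\mathrm{Po}(\mu)$ number of points. Given their number, these are independent draws from the normalised intensity on that set.

For $a>0$, put $k(t,u)=a^{-1}[1-\exp\{-a(t-u)^+\}]$. A lifetime $T$ with hazard rate $x(t)=\int_{[0,t]}e^{-a(t-u)}\,\mathrm dL(u)$ satisfies
$$\mathrm P(T>t\mid L)=\exp\Big\{-\int k(t,u)\,\mathrm dL(u)\Big\}. \tag{2}$$
The latent variable $S$ of Nieto-Barajas and Walker (2004) selects one of the jumps of $L$, according to
$$\mathrm P(T\in\mathrm dt,\,S=s\mid L)=e^{-a(t-s)}I(s<t)\,L\{s\}\,\mathrm P(T>t\mid L)\,\mathrm dt. \tag{3}$$
They write $s\le t$, which gives the same law because $L$ has countably many jumps.

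James (2005, Propositions 2.1–2.3), extending Lo and Weng (1989), handles the factors of (3) in two stages. The exponential factor tilts the intensity of the Poisson process, as is shown by identifying a ratio of Laplace functionals. The factor $L\{s\}$ then adds a point, by the Palm formula of Mecke (1967). James (2002, Section 2.2) observes that the Palm formula itself follows from the tilting lemma and the mean measure of the tilted process. In related models, Broderick, Wilson and Jordan (2018) use Poisson thinning and marking, and Brück (2025) uses conditional laws of min-infinitely divisible sequences.

We borrow two classical devices instead. The first is the Janossy density of a finite point process (Daley and Vere-Jones (2003), Chapter 5). Densities of varying dimension are familiar in posterior simulation (Arjas and Gasbarra (1994), Green (1995)), and have replaced generating functionals in derivations for target tracking (García-Fernández, Williams, Granström and Svensson (2018)). The second is the relabelling in Lemma 1 below. It is the counting step in the textbook proof of Mecke's formula (Last and Penrose (2017), Chapter 4).

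## 3. Posterior Distributions

We begin by writing down the prior density. For $m=1,2,\ldots$, let
$$A_m=\{u\in[0,m]:\beta(u)\le m\}\setminus\{\tau_j:j>m\}.$$
These sets increase to $[0,\infty)$. Fix $m$ and write $A=A_m$. Then $M\cap A$ is finite, and so is the mean number of jumps of $L_c$ in $A$:
$$\mu=\int_A\frac{\mathrm d\alpha}{\beta}\le e^m\int_A\frac{e^{-\beta}}{\beta}\,\mathrm d\alpha\le e^m\int_1^\infty\mathrm dN_m(v)<\infty .$$
Also $\alpha(A)\le m\mu<\infty$.

Thus $L_A$ is described by a finite set $D\supset M\cap A$ of jump locations and by the sizes $v_u=L\{u\}$, $u\in D$. Define a measure $\lambda_M$ on such sets by
$$\int\phi(D)\,\lambda_M(\mathrm dD)=\sum_{l\ge0}\frac1{l!}\int_{A^l}\phi\big((M\cap A)\cup\{u_1,\ldots,u_l\}\big)\,\mathrm d\alpha(u_1)\cdots\mathrm d\alpha(u_l). \tag{4}$$
As $\alpha$ has no atoms, the $u_i$ are almost everywhere distinct and outside $M$.

Put $w_u(v)=e^{-\beta(u)v}$ for $u\notin M$, and $w_{\tau_j}=f_j$. With probability $e^{-\mu}\mu^l/l!$, the process $L_c$ has $l$ jumps in $A$, drawn independently from $\mu^{-1}e^{-\beta(u)v}\,\mathrm dv\,\mathrm d\alpha(u)$. The powers of $\mu$ cancel, so the law of $L_A$ is proportional to
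$$\lambda_M(\mathrm dD)\prod_{u\in D}w_u(v_u)\,\mathrm dv_u. \tag{5}$$
This description holds for any parameters for which $M\cap A$ and $\int_A\mathrm d\alpha/\beta$ are finite.

In (3), the jumps come first and $s$ is chosen among them. To condition on $s$ we need the opposite order.

**Lemma 1.** *Let $\alpha_M=\alpha+\sum_j\delta_{\tau_j}$. For every measurable $\phi\ge0$,*
$$\int\sum_{s\in D}\phi(s,D)\,\lambda_M(\mathrm dD)=\int_A\int\phi(s,D)\,\lambda_{M\cup\{s\}}(\mathrm dD)\,\mathrm d\alpha_M(s).$$

**Proof.** Expand the left side by (4). The terms with $s\in M$ give the atomic part of the right side. The $l$ terms $s=u_1,\ldots,u_l$ have equal integrals, by symmetry. Keep only $s=u_l$, with coefficient $l/l!=1/(l-1)!$, and integrate over it last. The sum over $l\ge1$ of the inner integrals is then (4) for $M\cup\{s\}$, which gives the $\alpha$ part. ∎

The posterior now follows by multiplication.

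**Theorem 2** (Nieto-Barajas and Walker (2004), Theorem 4). *Let $L$ be as in Section 2, with parameters $(\beta,M,f)$. After either observation below, $L$ is again a process of this kind, with the same $\alpha$ and with $\beta'(u)=\beta(u)+k(t,u)$.*

(i) *Given $T>t$, we have $M'=M$ and $f_j'(v)\propto e^{-k(t,\tau_j)v}f_j(v)$. In particular, $f_j'=f_j$ when $\tau_j\ge t$.*

(ii) *Given $T=t$ and $S=s$, we have $M'=M\cup\{s\}$, and the fixed jumps at $\tau_j\ne s$ are updated as in* (i). *The jump at $s$ has*

- (a) *the law $\mathrm{Ga}(2,\beta(s)+k(t,s))$, if $s\notin M$;*
- (b) *density proportional to $v\,e^{-k(t,s)v}f_j(v)$, if $s=\tau_j\in M$.*

*As with any conditional law,* (ii) *is asserted for almost every value of $(T,S)$.*

**Proof.** Fix $A=A_m$. The jumps outside $A$ are independent of $L_A$. Averaging (2) and (3) over them gives
$$\mathrm P(T>t\mid L_A)=c(t)\prod_{u\in D}e^{-k(t,u)v_u}, \tag{6}$$
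$$\mathrm P(T\in\mathrm dt,\,S=s\mid L_A)=e^{-a(t-s)}I(s<t)\,v_s\,\mathrm P(T>t\mid L_A)\,\mathrm dt,\qquad s\in D, \tag{7}$$
where $c(t)=\mathrm E\exp\{-\int_{A^c}k(t,u)\,\mathrm dL(u)\}>0$. Put $w_u'(v)=e^{-k(t,u)v}w_u(v)$. This equals $e^{-\beta'(u)v}$ for $u\notin M$, and is proportional to the density $f_j'$ of (i) for $u=\tau_j$.

The product of (5) and (6) is $c(t)$ times (5) with $w'$ in place of $w$. This is (i) for $L_A$.

Next, multiply (5) by (7) and apply Lemma 1. On $\{S\in A\}$, the joint law of $(T,S,L_A)$ is proportional to
$$\Big[c(t)\,e^{-a(t-s)}I(s<t)\,\mathrm dt\,\mathrm d\alpha_M(s)\Big]\times\Big[\lambda_{M\cup\{s\}}(\mathrm dD)\;v_s\prod_{u\in D}w_u'(v_u)\,\mathrm dv_u\Big]. \tag{8}$$
The first bracket does not involve $L_A$, so the second, once normalised, is the conditional law of $L_A$ given $(t,s)$. It is (5) with fixed points $M\cup\{s\}$, weights $w_u'$ for $u\ne s$, and weight $v\,w_s'(v)$ at $s$. This last weight is $v\,e^{-\beta'(s)v}$ if $s\notin M$, and $v\,e^{-k(t,s)v}f_j(v)$ if $s=\tau_j$. Its integral is positive, and is finite because $k(t,s)>0$. This is (ii) for $L_A$, whenever $s\in A$.

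Finally, discard the exceptional null sets for $m=1,2,\ldots$. Each $s$ lies in $A_m$ for all large $m$. So, in both cases, the posterior and the stated law give the same distribution to $L_{A_m}$ for all large $m$. Since $L(B)=\lim_m L(B\cap A_m)$ for every Borel set $B$, the two laws coincide. ∎

Theorems 2 and 3 of Nieto-Barajas and Walker (2004) are the case $M=\emptyset$.

The updated parameters again satisfy the finiteness conditions of Section 2, since $\beta'\ge\beta$ and no fixed jump other than the one at $s$ becomes stochastically larger. The theorem can therefore be applied repeatedly to observations that are independent given $L$. Let $t_1,\ldots,t_n$ be exact or independently right censored times. Put $K(u)=\sum_ik(t_i,u)$, and let $r(u)$ be the number of exact times whose latent location is $u$. Then $\beta'=\beta+K$ and $M'=M\cup\{u:r(u)>0\}$, and the jump at $u\in M'$ has density proportional to
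$$v^{r(u)}e^{-K(u)v}\,w_u(v). \tag{9}$$

## 4. Examples

Both priors below are from Section 4 of Nieto-Barajas and Walker (2004).

**Example 1.** The prior centred on a constant hazard has $\beta=q$, $\mathrm d\alpha(u)=apq\,\mathrm du$, and one fixed jump $L\{0\}\sim\mathrm{Ga}(p,q)$. Here $A_m=[0,m]$ for $m\ge q$. By (9), the posterior jump at zero is $\mathrm{Ga}(p+r(0),\,q+K(0))$, and the jump at any other latent location $u$ is $\mathrm{Ga}(1+r(u),\,q+K(u))$. These agree with the conditional laws in their Gibbs sampler.

**Example 2.** The prior centred on a Weibull hazard with shape $b>1$ has, for $u>0$,
$$\beta(u)=(q/b)\,u^{1-b},\qquad \mathrm d\alpha(u)=(pq/b)\,u^{-b}(b-1+au)\,\mathrm du.$$
The process is finite, since $\mathrm EL(t)=\int_0^t\mathrm d\alpha/\beta^2<\infty$. However, its mean number of jumps in $(0,t]$ is
$$\int_0^t\frac{\mathrm d\alpha}{\beta}=p\int_0^t\Big(\frac{b-1}{u}+a\Big)\mathrm du=\infty .$$
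A proof confined to finite Lévy measures would therefore miss this prior. Theorem 2 covers it, because each $A_m$ omits a small interval $(0,\epsilon_m)$, and the jumps there enter (6) and (7) only through $c(t)$.

## 5. Discussion

The proof above and that of James (2002, 2005) start from the same Poisson description of the jumps. His route then uses the formula for the Laplace functional, the theorem that this functional determines the law, the tilting lemma and the Palm formula. Fixed jumps are not part of the Poisson process and take a further, easy, calculation.

In Section 3, the first two of these tools are not needed. Tilting reduces to $e^{-\beta v}e^{-kv}=e^{-(\beta+k)v}$, and the work of the Palm formula is done by $l/l!=1/(l-1)!$. Cases (a) and (b) are both read from (8). That formula also explains the $\mathrm{Ga}(2,\cdot)$ law: it is an exponential density multiplied by the factor $v$ in the likelihood.

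The gain lies in having fewer and more elementary steps. James's argument is also brief once its tools are granted, and it reaches further. Ours uses the integrability of each weight $w_u$, which holds for every Lévy measure of the form (1) but fails for the gamma process, so it does not replace his calculus in general.
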